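# A Universally Near-Optimal w-Event Private Mechanism for Stationary Streams with Many Independent Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most mechanisms that publish infinite streams of counts under $w$-event privacy inspect the data in order to decide where to spend their privacy budget. It has not been known how much such adaptivity can gain. We answer this question, up to logarithmic factors, for stationary streams whose $d$ columns are independent. We present Harmonic, a mechanism that adds Laplace noise on a random schedule that ignores the data. We compare it with *every* online $w$-event $\epsilon$-differentially private mechanism, including those designed for the distribution of the stream. For any $\gamma\in(0,1/8]$, Harmonic with budget $O(\epsilon\log w/\gamma^3)$, followed by Bayesian filtering, has long-run mean absolute error at most $1+8\gamma$ times that of the competitor, plus $O((1+w\log w/d)/\epsilon)$. The dependence of each column over time is arbitrary. For bounded counts, the filter need not know the distribution. We also prove three limits on fixed schedules with independent noise: the $\log w$ overhead is necessary, the $w/d$ term is necessary up to logarithmic factors, and independence of the columns cannot be dropped.

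## 1. INTRODUCTION

A traffic service reports the number of cars on each road, and a web site reports the number of visits to each page. Such services publish thousands of counts at every timestamp, and have no planned end. The counts are computed from the actions of individuals, so they must be perturbed before release.

Kellaris, Papadopoulos, Xiao and Papadias [13] introduced *$w$-event privacy* for this setting. It hides whatever a user does during any $w$ consecutive timestamps. They showed that it suffices to spend a total budget of at most $\epsilon$ in each sliding window, and described two baselines that do so blindly. Uniform spends $\epsilon/w$ at every timestamp, and Sample spends $\epsilon$ once per window. Their main mechanisms, BD and BA, instead spend budget when the data change. Much of the later literature refines this idea [18, 10, 14, 5]. Yet a large benchmark [17] found that the baselines often match or outperform the adaptive mechanisms.

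**An open question.** Does the benchmark reveal a weakness of the existing adaptive mechanisms, or a limit on all of them? An answer must cover many possibilities. A mechanism may store raw data, correlate its noise over time, keep secret thresholds, and know the distribution of the stream exactly. It need not divide its budget among timestamps at all. To our knowledge, no published mechanism has been proven competitive with this entire class on each distribution of a broad family.

**Contributions.** We show that one data-independent mechanism, Harmonic, competes with all of them on stationary streams with many independent columns.

- *Universal near-optimality (Theorem 3).* Take any stationary source with $d$ independent columns, and any online $w$-event $\epsilon$-private mechanism $\mathcal M$. Harmonic with budget $O(\epsilon\log w/\gamma^3)$, followed by the posterior median, has long-run error at most $(1+8\gamma)\,\mathrm{err}(\mathcal M)+O((1+w\log w/d)/\epsilon)$. No mixing, smoothness or boundedness is assumed. Dependence inside groups of $s$ columns costs a further factor $s$ in the budget.
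- *Unknown distributions (Theorem 4).* For bounded counts, a single filter achieves the long-run guarantee without knowing the source.
- *Necessity (Theorems 5 and 6).* Every fixed schedule with independent noise needs the $\log w$ overhead, and needs the $w/d$ term up to logarithmic factors. If the columns share their bursts of activity, an adaptive mechanism can beat all such schedules of logarithmic overhead by a factor $w/\mathrm{polylog}\,w$.

When $d\ge w\log w$, the additive term is $O(1/\epsilon)$, the error of a single private release. On stationary streams, therefore, adaptivity can be worth more than a logarithmic factor in the budget only if the columns are few or dependent. Temporal structure within the columns is not enough, however intricate it is.

Our results concern pure privacy and mean absolute error. The constants are not tuned, and are too large to explain measurements at the window sizes used in [13].

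## 2. BACKGROUND

Section 2.1 collects the tools we use, and Section 2.2 reviews $w$-event privacy and the closest earlier work.

### 2.1 Differential Privacy and Information

A mechanism is $\epsilon$-differentially private if moving to a neighboring input changes the probability of each event by a factor of at most $e^\epsilon$. Adding independent Laplace noise $Lap(b)$ to a query of $L_1$ sensitivity 1 is $(1/b)$-differentially private, and budgets add under composition [6, 8].

The AboveThreshold algorithm adds $Lap(2/\epsilon)$ to a threshold and $Lap(4/\epsilon)$ to each of a sequence of sensitivity-1 queries. It stops at the first noisy query that reaches the noisy threshold, and is $\epsilon$-differentially private [8, Theorem 3.23].

Mutual information $I$ and divergence KL are measured in nats. Besides the chain rule, we use four standard facts.

- **(F1)** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).
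- **(F2)** If $Y$ is discrete, then $I(X;Y\mid C)\le \mathbb E\ln\frac{\Pr(Y\mid X,C)}{q(Y\mid C)}$ for every conditional distribution $q$.
- **(F3)** If $W_1,\dots,W_g$ are independent given $C$, then $\sum_i I(Y;W_i\mid C)\le I(Y;W_1,\dots,W_g\mid C)$.
- **(F4)** If the likelihood ratio of two distributions lies in $[e^{-\beta},e^{\beta}]$, their KL divergence is at most $\beta^2/2$ [3].

### 2.2 w-Event Privacy and Universal Optimality

Each user contributes to at most one of $d$ columns per timestamp. We identify the database at timestamp $t$ with its count vector $x_t\in\mathbb N^d$, where $0\in\mathbb N$, and write $x_{\le t}=(x_1,\dots,x_t)$. Throughout, $w\ge2$.

**DEFINITION 1.** [13] *Two prefixes $x_{\le T},x'_{\le T}$ are $w$-neighboring if $\|x_t-x'_t\|_1\le1$ for all $t$, and they agree outside some $w$ consecutive timestamps. A mechanism $\mathcal M$ is **$(w,\epsilon)$-private** if $\Pr[\mathcal M(x_{\le T})\in O]\le e^\epsilon\Pr[\mathcal M(x'_{\le T})\in O]$ for all $T$, all such pairs, and all events $O$.*

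**THEOREM 1.** [13] *Suppose that a mechanism applies an $\epsilon_t$-differentially private sub mechanism to each $x_t$, with independent randomness. If every $w$ consecutive values $\epsilon_t$ sum to at most $\epsilon$, the mechanism is $(w,\epsilon)$-private.*

The error bounds of BD and BA [13] are expressed through their own behavior, such as the number of publications they make. They do not say what another mechanism could achieve. FAST [9] and RescueDP [18] combine sampling with filtering, as we do, but choose the samples from the data. Tight bounds are known for event-level continual counting [7, 1], where the error is that of the worst stream.

The closest result in spirit is due to Ghosh, Roughgarden and Sundararajan [11]. For a single count, every Bayesian analyst can post-process one geometric mechanism to match the best mechanism for her prior. Brenner and Nissim [2] proved that this exact universality is impossible for histograms, and suggested seeking approximate versions. Theorem 3 is such a version for infinite streams of histograms.

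Our proofs borrow several ideas. Bounding information through group privacy underlies packing arguments [12, 3]. Trading estimation error against information through Pinsker's inequality follows Russo and Van Roy [16]. The chain rule computation in Lemma 3 is a form of the conservation of directed information [15]. Theorem 4 uses the reduction of filtering to prediction of Weissman et al. [19].

## 3. PROBLEM DEFINITION

**Setting and utility goal.** An *online* mechanism outputs an estimate $y_t\in\mathbb R^d$ at each timestamp $t$, and the distribution of $y_{\le t}$ depends only on $x_{\le t}$. Its memory and computation are unrestricted. Privacy must hold for all streams. Distributional assumptions enter only when we measure error.

**DEFINITION 2.** *A **source** is a random stream $X=(X_1,X_2,\dots)$. It is **stationary** if $(X_2,X_3,\dots)$ has the same distribution as $X$. It is **$s$-local** if its columns can be partitioned into groups of at most $s$ columns whose streams are mutually independent.*

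Thus, 1-local means that the columns are independent. They may have different distributions. As in [13], we use the mean absolute error:
$$\mathrm{err}_T(\mathcal M)=\frac1{dT}\sum_{t=1}^T\mathbb E\|X_t-Y_t\|_1,\qquad \mathrm{OPT}_\epsilon=\inf_{\mathcal M}\liminf_{T\to\infty}\mathrm{err}_T(\mathcal M).$$
Here $Y$ is the output of $\mathcal M$ on $X$. The infimum ranges over all online $(w,\epsilon)$-private mechanisms, and is taken separately for each source. We call the intervals $\{1,\dots,w\},\{w+1,\dots,2w\},\dots$ *blocks*.

**Fixed schedules.** The next definition describes the mechanisms that allocate budget blindly.

**DEFINITION 3.** *A **fixed-schedule mechanism** with budget $B$ draws, independently of the data, public budgets $\beta_t\ge0$ that sum to at most $B$ in every window of size $w$. It draws with them a $\beta_t$-differentially private randomizer for each count $x_t[j]$. It publishes the outputs of these randomizers, run with independent randomness. Estimates are computed by any online post-processing, which may depend on the source.*

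Conditioning on the schedule and applying Theorem 1 shows that such a mechanism is $(w,B)$-private. Uniform and Sample are examples. We seek one schedule that approaches $\mathrm{OPT}_\epsilon$ on every source.

## 4. PROPOSED METHOD

Section 4.1 explains the idea, Section 4.2 defines Harmonic, Section 4.3 proves the main theorem, and Section 4.4 extends it.

### 4.1 Main Idea

Suppose that the analyst's estimate of a count is wrong by $\Delta$. A publication with noise below $\Delta$ exposes the mistake. If the noise scale is uniform in $[0,R]$, this happens with probability $\Delta/R$. Hence the analyst gains information in proportion to her avoidable error, whatever its magnitude.

Now consider a competitor $\mathcal M$. The analyst can predict its behavior by feeding it her own estimates. By group privacy, the information in its output that she lacks is at most $\epsilon$ times her *largest* error in each window. With many independent stationary columns, her largest error is comparable to her average error.

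So the analyst's error controls both how fast she learns about the output of $\mathcal M$ and how much there is to learn. When $R$ is a small multiple of $w/\epsilon$, these two bounds are compatible only if her error is close to that of $\mathcal M$.

### 4.2 The Harmonic Mechanism

Given a budget $B$, set
$$\ell=1+\ln w,\qquad h=8\ell/B,\qquad R=wh,\qquad a=R/(4\ell).$$
Let $K_t$, for $t\ge 2-w$, be public, independent, and uniform on $\{1,\dots,w\}$. Timestamp $t$ is *open* if $\sum_{i=t-w+1}^{t-1}1/K_i\le3\ell$, and *closed* otherwise. Figure 1 gives the pseudocode. The budget of Line 2 is a random term of the harmonic series, divided by $h$.

> **Input:** $x_t$  **Output:** $U_t,V_t$
> 1. Publish $U_t=x_t+\langle Lap(a)\rangle^d$
> 2. **If** $t$ is open, publish $V_t=x_t+\langle Lap(K_th)\rangle^d$
> 3. **Else** publish $V_t=null$
>
> **Figure 1: Harmonic at timestamp $t$**

**THEOREM 2.** *Harmonic is a fixed-schedule mechanism with budget $B$. Hence it is $(w,B)$-private.*

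PROOF. In any window, Line 1 spends $w/a=4\ell/h$. For Line 2, consider the last open timestamp of the window. The values $1/K_i$ that precede it in the window sum to at most $3\ell$. Thus Line 2 spends at most $(3\ell+1)/h\le4\ell/h$. The total is at most $8\ell/h=B$. □

The analyst estimates each count by its posterior median, given everything published so far. We denote the resulting error by $\mathrm{err}_T(\mathsf{Harmonic})$. Our main result is the following.

**THEOREM 3.** *Let $\epsilon>0$ and $0<\gamma\le1/8$, and run Harmonic with $B=8s(1+\ln w)\,\epsilon/\gamma^3$. For every stationary $s$-local source, every online $(w,\epsilon)$-private mechanism $\mathcal M$, and every multiple $T$ of $w$,*
$$\mathrm{err}_T(\mathsf{Harmonic})\le(1+8\gamma)\,\mathrm{err}_T(\mathcal M)+\frac{\gamma^3}{\epsilon}\left(5+\frac{w\ln w}{d}+\frac{w^2}{T}\right).$$

### 4.3 Utility Analysis

We analyze a filter that uses only part of the published data. For a group $G$, let
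$$F_{t,G}=\big((K_i)_{i<t},\ U_{\le t}[G],\ V_{<t}[G]\big).$$
For $j\in G$, let $\hat X_t[j]\in\mathbb N$ be the smallest median of $X_t[j]$ given $F_{t,G}$. Define
$$u_t[j]=|X_t[j]-\hat X_t[j]|,\qquad e_t=\frac1d\sum_j\mathbb E\,u_t[j],\qquad \bar e=\frac1T\sum_{t\le T}e_t.$$
A posterior median minimizes expected absolute error, so $\mathrm{err}_T(\mathsf{Harmonic})\le\bar e$.

**LEMMA 1.** *For all $t$ and $j$, the variable $u=u_t[j]$ satisfies (i) $\mathbb Eu\le a$, (ii) $\mathbb E[u\cdot\mathbf 1\{t\text{ closed}\}]\le h/4$, and (iii) $\mathbb E(u-R)_+\le h/(4w)$. Moreover, (iv) $e_t$ is non-increasing if the source is stationary.*

PROOF. We drop the indices of $X_t[j]$, $U_t[j]$ and $\hat X_t[j]$. Given $F_{t,G}$, the median is at least as accurate as $U$, which proves (i).

We have $e^z\le1+(e-1)z$ on $[0,1]$, and $\mathbb E[1/K_i]\le\ell/w$. Markov's inequality, applied to $\exp(\sum_i1/K_i)$, shows that $t$ is closed with probability at most $e^{(e-1)\ell-3\ell}\le1/w$. This event is determined by $F_{t,G}$ and is independent of $U-X$. Hence the expectation in (ii) is at most $a/w\le h/4$.

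If $|\hat X-U|>z/2$, then $|X-U|>z/2$ with conditional probability at least $1/2$, because $\hat X$ is a median. Therefore
$$\Pr[u>z]\le\Pr[|X-U|>z/2]+\Pr[|\hat X-U|>z/2]\le3e^{-z/(2a)}.$$
Integrating over $z\ge R$ gives $6ae^{-2\ell}\le h/(4w)$, which is (iii).

For (iv), apply the filter of timestamp $t$ to the observations shifted by one timestamp. By stationarity, this estimates $X_{t+1}$ with error $e_t$, and it uses only $F_{t+1,G}$ for group $G$. □

**What a random noise scale reveals.** The next lemma concerns a single count. It says that if $Y$ estimates $X$ better than the median does, then a publication at a random scale is informative about $Y$.

**LEMMA 2.** *Let $X,Y$ be integer random variables, and let $m$ be a median of $X$ with $\mathbb E|X-m|<\infty$. Let $K$ be uniform on $\{1,\dots,w\}$ and $Z\sim Lap(1)$, with $K$, $Z$ and $(X,Y)$ independent. Put $V=X+KhZ$. For $0<\gamma\le1$,*
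$$(1-2\gamma)\,\mathbb E|X-m|\le(1+2\gamma)\,\mathbb E|X-Y|+2h+\mathbb E(|X-m|-R)_++\frac{R}{2\gamma^2}\,I(Y;K,V).$$

PROOF. Translate so that $m=0$. Write $\tilde y$ for the projection of $y$ onto $[-R,R]$. Fix a value $y$ of $Y$, and let
$$f_y(x)=|x|-|x-\tilde y|.$$
We use three properties of $f_y$. First, $|f_y|\le|\tilde y|$. Second, $\mathbb Ef_y(X)\le0$, since 0 is a median. Third, $|\mathbb Ef_y(x+bZ)-f_y(x)|\le b$ for all $x$ and $b>0$, since the noise raises the expectation of each absolute value by between 0 and $b$.

Let $\kappa_k(y)$ be the KL divergence of the distribution of $X+khZ$ given $Y=y$ from its unconditional distribution. The three properties and (F1) give
$$\begin{aligned}\mathbb E[f_y(X)\mid Y=y]&\le 2kh+\mathbb E[f_y(X+khZ)\mid Y=y]-\mathbb Ef_y(X+khZ)\\&\le2kh+|\tilde y|\sqrt{2\kappa_k(y)}\\&\le2kh+\gamma|\tilde y|+\frac{|\tilde y|\,\kappa_k(y)}{2\gamma}.\end{aligned}$$
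If $\tilde y\ne0$, average this over $k=1,\dots,n$, where $n=\lceil\gamma|\tilde y|/h\rceil\le w$. The average of $2kh$ is $(n+1)h\le\gamma|\tilde y|+2h$, and $|\tilde y|/n\le h/\gamma$. Hence
$$\mathbb E[f_y(X)\mid Y=y]\le2\gamma|\tilde y|+2h+\frac h{2\gamma^2}\sum_{k=1}^w\kappa_k(y).$$
This also holds if $\tilde y=0$, as then $f_y=0$.

Now take the expectation over $Y$. On the right, $\mathbb E\sum_k\kappa_k(Y)=w\,I(Y;K,V)$ and $|\tilde Y|\le|X|+|X-Y|$. The left side becomes $\mathbb E|X|-\mathbb E|X-\tilde Y|$, and $|X-\tilde Y|\le|X-Y|+(|X|-R)_+$. Rearranging proves the lemma. □

**Decoupling the groups.** Harmonic uses the same $K_t$ for all columns. Privacy requires this, since a user could otherwise follow the least noisy column from one timestamp to the next. However, $e_t$ is a sum of terms that each involve one group. It is therefore unchanged if every group $G$ receives its own independent sequence $(K_{t,G})$.

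We prove Theorem 3 in this *decoupled experiment*, which does not need to be private. In it, the groups are independent together with all their schedules and publications. Let
$$W_{t,G}=(K_{t,G},V_t[G]),\qquad W_t=(W_{t,G})_G,\qquad F_t=(F_{t,G})_G.$$
Independence has two consequences. The variable $\hat X_t[j]$ is also a median of $X_t[j]$ given $F_t$, and the variables $W_{t,G}$ are independent given $F_t$.

We run $\mathcal M$ on the same $X$ with independent randomness, and call its output $Y$. We may assume that $Y_t\in\mathbb Z^d$. Indeed, unbiased random rounding to the two nearest integers preserves privacy, and preserves the expected distance to every integer.

**What a competitor can know.** For streams $x,x'$, define
$$\rho(x,x')=\sum_Q\max_{t\in Q}\|x_t-x'_t\|_1,$$
where $Q$ ranges over the $T/w$ blocks up to $T$.

**LEMMA 3.** $\displaystyle\sum_{t=1}^TI(Y_{\le t};W_t\mid F_t)\le\epsilon\,\mathbb E\rho(X,\hat X)$.

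PROOF. Let $p(y_{\le t}\mid x_{\le t})$ be the output distribution of $\mathcal M$. Within a block $Q$, we can turn $x$ into $x'$ in $\max_{t\in Q}\|x_t-x'_t\|_1$ steps, each of which moves every unfinished timestamp by one unit. Consecutive streams on this path are $w$-neighboring. Hence the support of $p$ does not depend on the input, and for $t\le T$ the variable
$$\Lambda_t=\ln\frac{p(Y_{\le t}\mid X_{\le t})}{p(Y_{\le t}\mid\hat X_{\le t})}$$
satisfies $|\Lambda_t|\le\epsilon\rho(X,\hat X)$. It is integrable by Lemma 1(i). Set $\Lambda_0=0$.

Given $X$, the output $Y$ is independent of all variables of Harmonic. Since $\mathcal M$ is online, the distribution of $Y_t$ given $(X,Y_{<t},F_t)$ is $p(\cdot\mid Y_{<t},X_{\le t})$. The distribution $q=p(\cdot\mid Y_{<t},\hat X_{\le t})$ depends only on $(Y_{<t},F_t)$. Thus (F2) gives
$$I(X;Y_t\mid Y_{<t},F_t)\le\mathbb E[\Lambda_t-\Lambda_{t-1}].\tag1$$

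Let $Y'$ be a prefix of $Y$, and let $C,N$ be variables of Harmonic. Then $I(N;Y'\mid X,C)=0$. Expanding $I(X,N;Y'\mid C)$ in both orders yields
$$I(X;Y'\mid C)=I(N;Y'\mid C)+I(X;Y'\mid C,N).\tag2$$
Define $\Phi_t=I(X;Y_{\le t}\mid F_t,W_t)$ and $\Phi_0=0$. For $t\ge2$ we have $F_t=(F_{t-1},W_{t-1},U_t)$, so (2) with $N=U_t$ gives $I(X;Y_{<t}\mid F_t)\le\Phi_{t-1}$. This is trivial for $t=1$. Applying (2) with $N=W_t$, then the chain rule and (1), we obtain
$$I(Y_{\le t};W_t\mid F_t)+\Phi_t=I(X;Y_{\le t}\mid F_t)\le\Phi_{t-1}+\mathbb E[\Lambda_t-\Lambda_{t-1}].$$
By induction, all terms are finite. Summing over $t$ and using $\Phi_T\ge0$ bounds the sum in the lemma by $\mathbb E\Lambda_T$. □

**From the largest error to the average.** Let $P=\frac wT\sum_Q\max_{t\in Q}e_t$ be the average of the block peaks of $e_t$.

**LEMMA 4.** $\displaystyle\mathbb E\rho(X,\hat X)\le\frac Tw\left(2dP+sR\ln w+\frac{dh}4\right)$.

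PROOF. Let $S_t=\sum_j\min(u_t[j],R)$. This is a sum of independent group contributions in $[0,sR]$, with total mean at most $de_t$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^{S_t/(sR)}\le e^{2de_t/(sR)}$. By Jensen's inequality, each block $Q$ satisfies
$$\mathbb E\max_{t\in Q}S_t\le sR\ln\sum_{t\in Q}\mathbb Ee^{S_t/(sR)}\le sR\ln w+2d\max_{t\in Q}e_t.$$
By Lemma 1(iii), the parts removed by truncation have total expectation at most $dh/4$ per block. □

PROOF OF THEOREM 3. Let $\mu_t=\frac1d\mathbb E\|X_t-Y_t\|_1$. Fix $t$ and $j\in G$, and condition on $F_t$. If $t$ is open for $G$, Lemma 2 applies to $X_t[j]$ and $Y_t[j]$ with $m=\hat X_t[j]$. Take expectations, using Lemma 1(ii) for the closed case and Lemma 1(iii) for the tail. By data processing,
$$(1-2\gamma)\,\mathbb Eu_t[j]\le(1+2\gamma)\,\mathbb E|X_t[j]-Y_t[j]|+\frac{5h}2+\frac R{2\gamma^2}I(Y_{\le t};W_{t,G}\mid F_t).$$
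Average over $j$. Each group appears at most $s$ times, so (F3) gives
$$(1-2\gamma)e_t\le(1+2\gamma)\mu_t+\frac{5h}2+\frac{sR}{2\gamma^2d}I(Y_{\le t};W_t\mid F_t).$$
Next, average over $t\le T$ and apply Lemmas 3 and 4. Recalling that $R=wh$, we get
$$(1-2\gamma)\bar e\le(1+2\gamma)\,\mathrm{err}_T(\mathcal M)+\frac{5h}2+\frac{s\epsilon h}{\gamma^2}\left(P+\frac{swh\ln w}{2d}+\frac h8\right).\tag3$$

We now use stationarity. By Lemma 1(iv), the peak of each block after the first is at most the average of the preceding block. The peak of the first block is at most $a$. Hence $P\le\bar e+wa/T\le\bar e+w^2h/(4T)$.

Our choice of $B$ gives $h=\gamma^3/(s\epsilon)$, so the last coefficient in (3) equals $\gamma$. Since $\bar e$ is finite,
$$(1-3\gamma)\bar e\le(1+2\gamma)\,\mathrm{err}_T(\mathcal M)+\frac{\gamma^3}\epsilon\left(3+\frac{\gamma w\ln w}{2d}+\frac{\gamma w^2}{4T}\right).$$
Finally, divide by $1-3\gamma\ge5/8$, and note that $(1+2\gamma)/(1-3\gamma)\le1+8\gamma$. □

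### 4.4 Extensions

**The optimal error of a source.** Let $e_\infty(B)=\lim_te_t$ be the limiting error of the filter when Harmonic has budget $B$. Letting $T\to\infty$ in the last proof shows that every stationary $s$-local source satisfies
$$\frac{e_\infty(8s\ell\epsilon/\gamma^3)-\frac{\gamma^3}\epsilon\left(5+\frac{w\ln w}d\right)}{1+8\gamma}\ \le\ \mathrm{OPT}_\epsilon\ \le\ e_\infty(\epsilon).\tag4$$
The right inequality follows from Theorem 2. Thus a filtering problem with explicit noise bounds the optimum over all private mechanisms from both sides.

**Non-stationary sources.** Inequality (3) holds for every $s$-local source. Suppose that we multiply the budget of Theorem 3 by $\nu\ge1$, and that the resulting errors satisfy $P\le\nu\bar e$. Then the last coefficient in (3) is $\gamma/\nu$, and the bound of Theorem 3 follows in the same way. Stationarity serves only to keep the error of the filter evenly spread over time.

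**Unknown sources.** We now drop the assumption that the analyst knows the source, or that the stream is random. Suppose that all counts lie in $\{0,\dots,n\}$. A column has *limiting frequencies* $\pi$ if the frequency of every finite pattern of consecutive values converges to its probability under $\pi$. In that case $\pi$ is a stationary distribution on sequences. By the ergodic theorem, the columns of any stationary source have limiting frequencies almost surely.

**THEOREM 4.** *Run Harmonic as in Theorem 3 with $s=1$. There is an online post-processing, depending only on $w$, $B$ and $n$, with the following property. On every stream with counts in $\{0,\dots,n\}$ whose columns have limiting frequencies $\pi_1,\dots,\pi_d$,*
$$\limsup_{T\to\infty}\mathrm{err}_T\le(1+8\gamma)\,\mathrm{OPT}_\epsilon+\frac{\gamma^3}\epsilon\left(6+\frac{w\ln w}d\right),$$
*where $\mathrm{OPT}_\epsilon$ refers to the source with independent columns distributed as $\pi_1,\dots,\pi_d$.*

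PROOF. We process each column separately and drop its index. A *rule of memory $k$* is a Borel map from the values of $F_k$ to $\{0,\dots,n\}$. At timestamp $t\ge k$, we apply it to the observations shifted by $t-k$. Before that, it outputs 0.

For each $k$, take a countable algebra that generates the Borel sets. List all rules whose level sets lie in these algebras as $f_1,f_2,\dots$. Under any distribution, every rule agrees with some listed rule outside an event of arbitrarily small probability.

The expected error of a rule of memory $k$ at timestamp $t$ depends only on $(x_{t-k+1},\dots,x_t)$. So its average error on the stream converges to its error under $\pi$. The infimum of these limits over the listed rules is therefore the value $e_\infty$ of the one-column source $\pi$.

It remains to compete with every $f_i$. For each $y\in\{0,\dots,n\}$, fix a smooth, compactly supported function $g_y$ with $g_y(x)=|x-y|$ on $\{0,\dots,n\}$. The characteristic function of $Lap(b)$ is $1/(1+b^2\xi^2)$, which implies $\mathbb E[(g_y-b^2g_y'')(x+Lap(b))]=g_y(x)$. At an open timestamp, the public quantity
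$$g_y(V_t)-(K_th)^2g_y''(V_t)$$
is thus uniformly bounded and has mean $|x_t-y|$ given $F_t$. We use it as the loss of estimate $y$. At closed timestamps, we set all losses to zero and output $U_t$.

Split time into epochs of lengths $2^r$, for $r=1,2,\dots$. In epoch $r$, choose among $f_1,\dots,f_r$ by randomized exponential weights. For bounded losses, its expected regret on any prefix of the epoch is $O(\sqrt{2^r\ln r})$ [4]. The regret against each fixed $f_i$ is hence $o(T)$.

The weights and the outputs of the rules at timestamp $t$ are determined by $F_t$. So the same regret bound holds for the true expected errors at open timestamps. Closed timestamps add at most $a/w\le h/4$ on average. Averaging over the columns and applying (4) completes the proof. □

Theorem 4 is an asymptotic statement. We do not claim a rate of convergence for this filter.

## 5. LOWER BOUNDS

We show that the budget overhead, the $w/d$ term and the independence assumption of Theorem 3 are inherent in fixed schedules. All three arguments use the following fact.

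**LEMMA 5.** *Let a count be 0 or $\Delta$ with equal probability, and let it be observed through independent randomizers with budgets $\beta_i$. If $\sum_i\beta_i^2\Delta^2\le1$, every estimate has expected absolute error at least $\Delta/4$.*

PROOF. By group privacy and (F4), the two distributions of the observations have KL divergence at most $1/2$. By (F1), their total variation distance is at most $1/2$. Every estimate $y$ satisfies $|y|+|\Delta-y|\ge\Delta$, so its expected error is at least $\frac\Delta2(1-\frac12)$. □

**The budget overhead.** A factor $\log w$ is needed even for a weaker guarantee than the one Theorem 3 gives when $d\ge w\ln w$.

**THEOREM 5.** *For every $C\ge1$ there is $c>0$ such that the following holds for all sufficiently large $w$, all $d$, and all $0<\epsilon\le1$. Suppose that a fixed-schedule mechanism with budget $B$ achieves $\limsup_T\mathrm{err}_T\le C\cdot\mathrm{OPT}_\epsilon+\sqrt w/\epsilon$ on every stationary source with independent columns, with post-processing chosen for the source. Then $B\ge c\,\epsilon\ln w$.*

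PROOF. Fix a power of two $q\ge32C$. Set $\lambda=4q\ln q$ and $\Gamma=\lambda w/\epsilon$. For each power of two $L\in[q,\sqrt w]$, let $\Delta=\lceil\Gamma/L\rceil\le2\Gamma/L$, and define a source as follows. Each column is independently cut into runs of length $L$, with a uniformly random offset. Each run independently takes the value 0 or $\Delta$ with equal probability. This source is stationary.

Consider the competitor that publishes every $L/q$ timestamps with Laplace noise and budget $\epsilon L/(2qw)$. It rounds to the nearer of 0 and $\Delta$, and repeats the result until the next publication. A window contains at most $2qw/L$ publications, so it is $(w,\epsilon)$-private.

A new run has begun since the last publication with probability at most $1/q$. Rounding fails with probability at most $e^{-\lambda/(4q)}=1/q$. Hence $C\cdot\mathrm{OPT}_\epsilon\le2C\Delta/q\le\Delta/16$. Also $\sqrt w/\epsilon\le\Delta/\lambda<\Delta/16$. The fixed-schedule mechanism must therefore have $\mathrm{err}_T\le\Delta/8$ for all large $T$.

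Let $\sigma_t=\sum_{t-L<i\le t}\min(1,\beta_i^2\Delta^2)$, with $\beta_i=0$ for $i\le0$. Condition on the schedule, the offsets, and all runs except the one containing $X_t[j]$. If $\sigma_t<1$, Lemma 5 applies. The error at timestamp $t$ is thus at least $\frac\Delta4(1-\mathbb E\sigma_t)$. For all large $T$, this forces
$$\frac12\le\frac1T\sum_{t\le T}\mathbb E\sigma_t\le\frac1T\sum_{i\le T}\mathbb E\min\left(L,\frac{(2\Gamma\beta_i)^2}L\right).\tag5$$
For $z\ge0$, the sum of $\min(L,z^2/L)$ over all powers of two is at most $4z$. Sum (5) over the $N\ge\frac12\log_2w-\log_2q$ values of $L$, taking $T$ to be a large multiple of $w$. We obtain $N/2\le8\Gamma B/w=8\lambda B/\epsilon$, as required. □

Inequality (5) also shows that neither baseline can replace Harmonic. For $L$ close to $\sqrt w$, Uniform satisfies it only if $B=\Omega(\epsilon w^{1/4})$. Sample violates it for every budget.

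**Few columns and shared bursts.** We next construct sources on which adaptivity gains a polynomial factor.

**THEOREM 6.** *Let $w$ be sufficiently large, $0<\epsilon\le1$, $\epsilon\le B\le\epsilon\sqrt w$, and let $g$ divide $d$. There is a stationary source with $g$ independent groups of equal size for which $\mathrm{OPT}_\epsilon\le2/\epsilon$, whereas every fixed-schedule mechanism with budget $B$ satisfies*
$$\mathrm{err}_T\ge\frac{\epsilon w}{2^{18}\,gB^2\ln w}$$
*for every multiple $T$ of $w$.*

PROOF. Set
$$\Delta=\left\lfloor\frac w{2B}\right\rfloor,\qquad r=\left\lfloor\frac{\epsilon\Delta}{128\ln w}\right\rfloor,\qquad p=\frac r{8wg}.$$
For large $w$, we have $\Delta\ge w/(4B)$, $r\ge\epsilon\Delta/(256\ln w)$, and $\ln w\le r\le w$. At each timestamp, each group independently *bursts* with probability $p$. In a burst, each count of the group is independently 0 or $\Delta$ with equal probability. All other counts are 0.

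The competitor treats each block separately, with $\epsilon'=\epsilon/(4r)$. It runs AboveThreshold with budget $\epsilon'$ and threshold $\Delta/2$ on the queries $\max_jx_t[j]$. When the test fires, it publishes $x_t+\langle Lap(1/\epsilon')\rangle^d$, rounded to $\{0,\Delta\}^d$. It then restarts the test, unless it has already fired $r$ times. At all other timestamps it outputs 0. Each block costs at most $2r\epsilon'=\epsilon/2$, and a window meets at most two blocks. So the competitor is $(w,\epsilon)$-private.

A given count is reported exactly unless one of three events occurs.

- One of the at most $2w$ noise variables of the tests in its block has magnitude at least $\Delta/4$. This has probability at most $2we^{-\epsilon'\Delta/16}\le2/w$.
- The block contains at least $r$ bursts. Their expected number is $r/8$, so this has probability at most $(e/8)^r\le1/w$.
- The count is rounded incorrectly. This has probability at most $e^{-\epsilon'\Delta/2}\le1/w$.

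The error of the competitor is therefore at most $4\Delta/w\le2/\epsilon$.

In a fixed schedule, at most $B\Delta\le w/2$ timestamps per block have $\beta_t>1/\Delta$. Consider a count at any other timestamp. Condition on a burst of its group and on all other counts. Lemma 5 gives error at least $\Delta/4$. Thus $\mathrm{err}_T\ge p\Delta/8$, and the bounds on $r$ and $\Delta$ yield the claim. □

**Summary.** Take $B=\Theta(\epsilon\log w)$. For $g=d$, the columns are independent and the lower bound is $\Omega(w/(\epsilon d\log^3w))$. This matches the $w/d$ term of Theorem 3 up to logarithmic factors. For $g=1$, all columns burst together. Fixed schedules then have error $\Omega(w/(\epsilon\log^3w))$, against $O(1/\epsilon)$ for an adaptive mechanism, however large $d$ is.

## 6. CONCLUSION

We showed that, on stationary streams with many independent columns, one data-independent schedule nearly matches every online mechanism satisfying pure $w$-event privacy. It needs a factor $O(\log w)$ more budget, which is optimal among fixed schedules with independent noise. With few columns or shared bursts, adaptivity can instead gain a polynomial factor. Two questions remain open: the best dependence on the group size $s$, and whether a comparably simple adaptive mechanism is near-optimal under arbitrary dependence between columns.
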